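# THE SYMMETRIC HIGHER-ORDER POWER METHOD IN GAUSSIAN NOISE: A CONVERSE TO THE CONVEXITY CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regalia and Kofidis [1] showed that the symmetric higher-order power method is monotone when the form attached to the tensor is convex or concave. Gaussian noise leaves a cumulant tensor intact but changes, through whitening, the inner product in which the method runs. We determine the real symmetric tensors of order at least three for which convergence up to sign survives every such change: the form must be convex, concave or of rank one. If failure on null sets is tolerated, the only further cases are forms whose squarefree part has degree two. Any other form without a real linear factor has attracting cycles of every period $n\ge2$, each for an open set of inner products. Finally, suppose that a form in three or more variables takes both signs, has no nonzero real critical point, and has a zero set other than a hyperplane. Then, for an open set of inner products, the method diverges from almost every initialization. This covers all invertible mixtures of three or more independent sources with nonzero kurtoses of mixed sign.

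## 1. PROBLEM SETTING

Let $\mathcal T\neq0$ be a real symmetric tensor of order $k\ge3$ and dimension $p\ge2$, with associated form

$$f(\mathbf w)=\sum_{i_1,\ldots,i_k}\mathcal T_{i_1,\ldots,i_k}\mathbf w_{i_1}\cdots\mathbf w_{i_k}.$$

It has rank one if $f$ is a multiple of the $k$th power of a linear form. The symmetric version of the higher-order power method [2] is

$$\mathbf u(n+1)=\nabla f(\mathbf u(n))\big/\|\nabla f(\mathbf u(n))\|.\tag{1}$$

Theorem 3 of [1] shows that (1) is monotone if $f$ is convex or concave. In the examples of [1], $f(\mathbf w)=\mathrm{cum}_k(\mathbf w^\top\mathbf x)$ for a white observation $\mathbf x$, which may contain noise. If $\mathbf x$ has covariance $\mathbf R$, one whitens first, and so applies (1) to $f(\mathbf R^{-1/2}\mathbf u)$. In the variable $\mathbf w=\mathbf R^{-1/2}\mathbf u$ the iteration reads

$$\Phi_{\mathbf Q}:\ \mathbf w\mapsto\mathbf Q\nabla f(\mathbf w),\qquad \mathbf Q=\mathbf R^{-1}.\tag{2}$$

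Scale and sign are immaterial, so we let $\Phi_{\mathbf Q}$ act on real projective space. We call any positive definite $\mathbf Q$ a *metric*.

An orbit stops if it meets a zero of $\nabla f$. It *diverges* if it never stops and has no limit. Stopping is exceptional. Indeed, a maximizer of $|f|$ on $\mathbf w^\top\mathbf R\mathbf w=1$ is a fixed point with $f\ne0$, so $f$ composed with any iterate of (2) is a nonzero polynomial. Almost every orbit therefore avoids the zeros of $f$, and with them those of $\nabla f$. A fixed point or cycle is *attracting* (resp., *unstable*) if the Jacobian of its return map has spectral radius below (resp., above) one.

Now add independent Gaussian noise of covariance $\boldsymbol\Sigma$ to $\mathbf x$. The form $f$ is unchanged, while $\mathbf R$ becomes $\mathbf R+\boldsymbol\Sigma$. Every metric arises this way up to scale, on taking $\boldsymbol\Sigma=\tau\mathbf Q^{-1}-\mathbf R$ with $\tau$ large, and open sets of metrics give open sets of noise covariances. The hypothesis of [1] does not involve $\mathbf Q$, which suggests:

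**Problem 1** *For which tensors does the symmetric power method converge whatever the Gaussian noise, that is, for every metric $\mathbf Q$? How badly does it fail for the others?*

For a single metric, convexity is not necessary. With a noiseless invertible mixture and $k=4$, (2) is the FastICA algorithm, which converges for kurtoses of any signs [3]. Nonconvergence has been observed numerically for particular tensors [4], [5], [6], and a sufficiently large shift prevents it by restoring convexity [5]. It is also known that Gaussian noise degrades the separation achieved after whitening [7]. We know of no earlier converse to the convexity criterion.

Theorems 1 and 2 answer the first question completely, for all orbits and for almost all orbits. Theorems 3 and 4 address the second under the additional hypotheses stated there.

## 2. PLANE SECTIONS AND THE CONVERSE

Let $L$ be a plane through the origin, with basis $\mathbf B=[\mathbf z\ \mathbf u]$. Its directions form a circle, on which $\mathbf u+t\mathbf z$ has coordinate $t$. Put

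$$h(t)=f(\mathbf u+t\mathbf z),\qquad E=khh''-(k-1)h'^2,\qquad G(t)=t-\frac{kh(t)}{h'(t)},$$

where $G$ is defined whenever $h\not\equiv0$, as a rational map of the circle. Euler's identity gives

$$\mathbf B^\top\nabla f(\mathbf u+t\mathbf z)=[\,h',\ kh-th'\,]^\top=h'\,[\,1,\ -G\,]^\top.\tag{3}$$

Thus $G$ sends $\mathbf w\in L$ to the direction of $L$ orthogonal to $\nabla f(\mathbf w)$, and does not depend on the basis. We have $G'=E/h'^2$, and $(|h|^{1/k})''$ has the sign of $E$ wherever $h\ne0$. Call $L$ *reversing* if $E$ takes a negative value, i.e., if $G$ reverses orientation somewhere. This is an open condition on $L$.

**Property 1** *If no plane is reversing, then $f$ is convex, concave or of rank one.*

To see this, let $N=|f|^{1/k}$. Along any affine line on which it is not identically zero, $N$ is convex between its zeros. At each zero its left derivative is nonpositive and its right derivative nonnegative. Hence $N$ is convex, so it is a seminorm, and its zeros form a subspace. If this subspace is a hyperplane, $N$ is the modulus of a linear form and $f$ has rank one. Otherwise its complement is connected, so $f=N^k$ or $f=-N^k$ throughout. ◇

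Up to scale, the positive semidefinite matrices with range $L$ are

$$\mathbf Q_{c,\rho}=\mathbf B\begin{bmatrix}c^2+\rho^2&c\\c&1\end{bmatrix}\mathbf B^\top,\qquad c\in\mathbb R,\ \rho>0.$$

For such a matrix, (2) takes its values in $L$, and by (3) it acts on $L$ as

$$\phi=\iota\circ G,\qquad \iota(s)=c-\frac{\rho^2}{s-c}.\tag{4}$$

**Theorem 1** *The following are equivalent:*

*(a) $f$ is convex, concave or of rank one;*

*(b) for every metric $\mathbf Q$, no orbit of $\Phi_{\mathbf Q}$ diverges;*

*(c) for every metric $\mathbf Q$, $\Phi_{\mathbf Q}$ has no cycle of period two.*

That (a) implies (b) follows from the inequality of [1] and a Łojasiewicz argument of the kind used in [8], [9]. A rank-one orbit is constant after one step. Otherwise we may assume that $f$ is convex and, after a change of variables, that $\mathbf Q=\mathbf I$. If $\mathbf u^+$ succeeds $\mathbf u$ in (1), convexity gives

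$$f(\mathbf u^+)-f(\mathbf u)\ge\tfrac12\|\nabla f(\mathbf u)\|\,\|\mathbf u^+-\mathbf u\|^2 .$$

On the unit sphere, the polynomial $\tilde f(\mathbf w)=f(\mathbf w)[1+\frac k2(1-\|\mathbf w\|^2)]$ equals $f$. Its gradient there is the tangential part of $\nabla f$, whose norm is at most $\|\nabla f(\mathbf u)\|\,\|\mathbf u^+-\mathbf u\|$. So each step raises $\tilde f$ by at least $\frac12\|\nabla\tilde f(\mathbf u)\|\,\|\mathbf u^+-\mathbf u\|$, and raises it strictly unless $\mathbf u^+=\mathbf u$. A bounded sequence with these two properties for an analytic function converges [10, Thm. 3.2].

Clearly (b) implies (c). Suppose now that (a) fails. Take a reversing plane, and an interval on which $hh'\neq0$ and $G'<0$. For $s\neq t$ in this interval, set

$$\mathbf v=\mathbf u+s\mathbf z,\quad \mathbf w=\mathbf u+t\mathbf z,\quad \mathbf V=[\mathbf w\ \mathbf v],\quad \mathbf A=\Big[\frac{\nabla f(\mathbf v)}{kf(\mathbf v)}\ \ \frac{\nabla f(\mathbf w)}{kf(\mathbf w)}\Big].$$

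By (3),

$$\mathbf M=\mathbf V^\top\mathbf A=\begin{bmatrix}\alpha&1\\1&\beta\end{bmatrix},\qquad\alpha=\frac{t-G(s)}{s-G(s)},\quad\beta=\frac{s-G(t)}{t-G(t)}.$$

For $s$ near $t$, both $\alpha$ and $\beta$ are positive. Since $G$ decreases and $t-G(t)$ keeps its sign,

$$\alpha\beta-1=-\frac{(s-t)\,(G(s)-G(t))}{(s-G(s))\,(t-G(t))}>0,$$

so $\mathbf M$ is positive definite. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\mathbf A^\top$, and put

$$\mathbf Q=\mathbf V\mathbf M^{-1}\mathbf V^\top+\boldsymbol\Pi.\tag{5}$$

A vector annihilated by both terms has the form $\mathbf A\mathbf y$ with $\mathbf M\mathbf y=0$, so $\mathbf Q$ is a metric. As $\mathbf Q\mathbf A=\mathbf V$, the map $\Phi_{\mathbf Q}$ exchanges $\mathbf v$ and $\mathbf w$. ◇

## 3. ROBUST DIVERGENCE

The cycle just built may be unstable, and so invisible in practice. To obtain failures of positive probability we need three tools.

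**Property 2** *Suppose $\phi$ in (4) has an attracting cycle on which $f\ne0$. Then $\Phi_{\mathbf Q}$ has an attracting cycle of the same period for a nonempty open set of metrics.*

For $\mathbf Q=\mathbf Q_{c,\rho}$, the map (2) is smooth near the cycle and takes its values in $L$. The Jacobian of the return map therefore has the multiplier of $\phi$ as its only possible nonzero eigenvalue. By the implicit function theorem the cycle persists, and remains attracting, for all nearby $\mathbf Q$. ◇

The second tool is the classical cross-ratio inequality associated with the Schwarzian derivative [11]. We have $\iota'(a)\iota'(b)=[(\iota(a)-\iota(b))/(a-b)]^2$. If $\phi$ fixes or exchanges two points $s<t$ at which $G$ is finite, it follows that

$$\phi'(s)\phi'(t)=D(s,t),\qquad D(s,t)=\frac{G'(s)G'(t)(t-s)^2}{(G(t)-G(s))^2}.\tag{6}$$

Suppose $G$ is finite with $G'<0$ on $[s,t]$, and put $\psi=|G'|^{-1/2}$. Then $G(s)-G(t)=\int_s^t\psi^{-2}$. Replacing $\psi$ by its chord turns this integral into $(t-s)/(\psi(s)\psi(t))$. Hence

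$$D(s,t)<1\ \text{ if $\psi$ is strictly convex},\qquad D(s,t)>1\ \text{ if $\psi$ is strictly concave}.\tag{7}$$

The third tool removes all stable fixed points at once.

**Property 3** *Suppose that $G(0)=0$, $G'(0)<0$, $\psi$ is strictly concave near $0$, and all zeros of $G$ on the circle are simple. Then, for some $c$ and $\rho$, every fixed point of $\phi$ on the circle is unstable.*

As $\iota$ is an involution, the fixed points solve $G(t)=\iota(t)$, and their multipliers are $G'(t)/\iota'(t)$. Fix a small $\eta>0$, take $c=\rho\gamma$ with $|\gamma|\le1$, and let $\rho\to0$.

On the arc $|t|\ge\eta$, including $\infty$, the map $\iota$ tends to $0$ in $C^1$, uniformly in $\gamma$. Any fixed points there approach zeros of $G$. These zeros are simple, so the multipliers tend to infinity in modulus.

On $[-\eta,\eta]$ the fixed-point equation is $(t-c)(c-G(t))=\rho^2$. The left side has second derivative $-2G'-(t-c)G''>0$, so there are at most two solutions. With $t=c+\rho s$ and $\nu=-G'(0)$, the equation becomes

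$$\nu s^2+(1+\nu)\gamma s=1+O(\rho).$$

It has two simple roots $s_-<0<s_+$, continuous in $\gamma$. The corresponding fixed points $t_\pm$ have multipliers $\mu_\pm=G'(t_\pm)s_\pm^2$. In the limit, $s_++s_-$ has the sign of $-\gamma$. For small $\rho$, therefore, $\mu_+-\mu_-$ changes sign between $\gamma=-1$ and $\gamma=1$. Choose $\gamma$ with $\mu_+=\mu_-$. Then $\mu_\pm^2=D(t_-,t_+)>1$ by (6) and (7). ◇

Let $f_0$ be the squarefree part of $f$, i.e., the product of its distinct real irreducible factors. On a generic plane, all complex zeros of $f_0$ are simple.

**Theorem 2** *If $\deg f_0\le2$, then for almost every metric no orbit diverges. If $\deg f_0\ge3$ and $f$ is neither convex nor concave, then for each metric in some nonempty open set, the orbits diverge from a set of initial points of positive measure.*

Suppose first that $\deg f_0\le2$. Apart from the rank-one case, $f$ is a multiple of $(\mathbf w^\top\mathbf C\mathbf w)^m$ with $\mathbf C$ symmetric, or of $(\mathbf a^\top\mathbf w)^i(\mathbf b^\top\mathbf w)^j$ with $\mathbf a,\mathbf b$ independent. In the latter case put $\mathbf C=i\,\mathbf a\mathbf b^\top+j\,\mathbf b\mathbf a^\top$. Either way, (2) is the matrix power method for $\mathbf{QC}$. No orbit diverges if the nonzero eigenvalues $\lambda_l$ of $\mathbf{QC}$ are real and semisimple and no two are opposite.

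For symmetric $\mathbf C$, the matrix $\mathbf{QC}$ is diagonalizable over $\mathbb R$ and has constant rank. The product of all sums $\lambda_l+\lambda_{l'}$ is then a polynomial in $\mathbf Q$, and is nonzero for a suitable $\mathbf Q$ commuting with $\mathbf C$. In the other case there are two nonzero eigenvalues, with negative product and with sum $(i+j)\mathbf a^\top\mathbf Q\mathbf b$. This proves the first claim.

For the second, Property 1 gives a reversing plane $L$, which we may take generic. The reduced gradient $F=(f_0/f)\nabla f$ is polynomial, and $\mathbf B^\top F$ has no nontrivial zero on the complexification of $L$. Indeed $\mathbf w^\top F=kf_0$, while at a simple zero of $f_0$ the vector $F$ is a nonzero multiple of $\nabla f_0$. So $G$ has degree $\deg f_0-1\ge2$. An affine $\psi$ would make $G$ a Möbius map, so the zeros of $\psi''$ are isolated.

*Case 1: for some basis of $L$, $\psi''>0$ at a point where $G$ is finite and $G'<0$.* Carry out the construction (5) near this point. The first term of (5) is a multiple of some $\mathbf Q_{c,\rho}$, and the corresponding $\phi$ exchanges $s$ and $t$. By (6) and (7) the multiplier of this cycle lies in $(0,1)$, and Property 2 applies.

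*Case 2: there is no such point.* Then $G$ reverses orientation everywhere. For otherwise a boundary point of the reversing set would be a critical point of $G$. In a basis making this point and its image finite, the concave function $\psi$ would tend to $+\infty$ at the end of a bounded interval, which is impossible. Thus $G$ is a covering of the circle of negative degree, and has a fixed point, which we take as $\mathbf u$. Property 3 now gives $\mathbf Q_*=\mathbf Q_{c,\rho}$ for which the finitely many fixed points of $\phi$ are all unstable.

It remains to pass to nearby metrics. The map $\Psi_{\mathbf Q}:\mathbf w\mapsto\mathbf QF(\mathbf w)$ agrees with $\Phi_{\mathbf Q}$ off the zeros of $f$, hence along almost every orbit. For $\mathbf Q$ near $\mathbf Q_*$ it is smooth near the circle. Write nearby points as $\mathbf e(\theta)+\mathbf r$, where $\mathbf e(\theta)$ is the unit vector of $L$ at angle $\theta$ and $\mathbf r\perp L$. Let $U$ be the tube $\|\mathbf r\|\le\eta$. Call a regular curve in $U$ *flat* if $\|\dot{\mathbf r}\|\le\eta|\dot\theta|$.

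In the coordinate $\theta$, choose $M>\max|\phi'|$. Around the fixed points choose open arcs $I_j$ of length $\ell<\pi/(M+1)$, with $|\phi'|>\mu>1$ on their closures. The map $\Psi_{\mathbf Q_*}$ takes its values in $L$, and $\phi'$ never vanishes. So for $\eta$ small, and then $\mathbf Q$ close to $\mathbf Q_*$:

- $\Psi_{\mathbf Q}$ maps $U$ into $U$, and flat curves to flat curves;
- along flat curves it multiplies $|\dot\theta|$ by at most $M$, and by at least $\mu$ over each $I_j$;
- all its fixed points in $U$ lie over the arcs $I_j$.

Suppose both ends of a flat arc, of $\theta$-length in $(0,\ell]$, stayed over $I_j$ under all iterates. The image arc has length at most $M\ell<\pi-\ell$ and both ends over $I_j$, so it lies wholly over $I_j$. By induction the same holds for every iterate. But the length grows by a factor of at least $\mu$ at each step, a contradiction.

The points that stay over $I_j$ forever are thus discrete on any flat curve. Each convergent orbit in $U$ eventually stays over some $I_j$, so each flat curve carries only countably many points with convergent orbits. Applying Fubini's theorem to the curves $\mathbf r=\text{const}$, we find that almost every orbit starting in $U$ diverges. ◇

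Much more can be said when $f$ has no linear factor, and in particular when $f$ is definite. Call a real zero $\mathbf u$ of a form $g$ *curved* if $\nabla g(\mathbf u)\ne0$ and, for some $\mathbf z$, the polynomial $g(\mathbf u+t\mathbf z)$ has a zero of order exactly two at $t=0$. This says that the second fundamental form of the zero set does not vanish at $\mathbf u$. A smooth connected piece of the zero set without curved points lies in a hyperplane, and so yields a linear factor of $g$. At a curved zero, moving $\mathbf u$ slightly along $\pm\nabla g(\mathbf u)$ splits the double root into two real roots for one sign, and two nonreal roots for the other.

**Theorem 3** *Suppose that $f$ has no real linear factor, and is not convex, concave or a multiple of a power of a quadratic form. Then for each $n\ge2$ there is a nonempty open set of metrics for which $\Phi_{\mathbf Q}$ has an attracting cycle of period $n$.*

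We first find a plane on which $E$ takes both signs. Suppose $\nabla f_0$ vanishes at every real zero of $f_0$. Then $f$ has no nontrivial real zero on a generic reversing plane. There $|h|^{1/k}$ is smooth and tends to $+\infty$ in both directions, so it is not concave, and $E>0$ somewhere.

Otherwise $f_0$ has a curved zero $\mathbf u$. The corresponding $h$ behaves as $Ct^{2m}$, where $m$ is the multiplicity of the irreducible factor vanishing at $\mathbf u$. The hypotheses give $2m<k$, so

$$E(t)\sim2m(2m-k)\,C^2t^{4m-2}<0$$

for small $t\ne0$. Move $\mathbf u$ slightly so that the double root becomes nonreal. The plane remains reversing. On a fixed small interval, $|h|^{1/k}$ is now smooth and is smaller at $0$ than at either end, so $E>0$ somewhere.

On such a plane $G$ has a turning point. The fixed points of $G$ are the zeros of $f$ in $L$, and $G'=1-k/m\ne0$ at a zero of multiplicity $m<k$. The turning point is therefore not fixed, and $f\neq0$ there. Take it as $\mathbf u$, and its image as $\mathbf z$. Then

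$$\Gamma(t)=-1/G(t)=At^r+O(t^{r+1}),\qquad A\ne0,\quad r\ge2\text{ even},$$

and (4) reads $\phi=c+\rho^2\Gamma/(1+c\Gamma)$. Let $\epsilon$ have the sign of $A$, and put $c=\epsilon b$ and $\rho^2=1/(A\epsilon^{r-1})$. As $\epsilon\to0$,

$$\epsilon^{-1}\phi(\epsilon s)\to s^r+b$$

in $C^1$ on compact sets. (Such rescalings are familiar from one-dimensional dynamics; see [12].) By Property 2, it suffices to find $b$ for which the critical point $0$ of $s^r+b$ has period $n$.

This last step is standard. Let $P_n(b)$ be the $n$th iterate of $0$. At $b_*=-2^{1/(r-1)}$ we have $P_n(b_*)=|b_*|>0$ for all $n\ge2$. The smallest zero of $P_2$ above $b_*$ is $b_2=-1$. Inductively $P_n(b_{n-1})=b_{n-1}<0$, so $P_n$ has a smallest zero $b_n$ in $(b_*,b_{n-1})$. By minimality of the earlier zeros, $P_j(b_n)\ne0$ for $1\le j<n$. ◇

## 4. DIVERGENCE FROM ALMOST EVERY INITIALIZATION

Theorems 2 and 3 do not bound the size of the set of bad initial points, and one might hope to avoid it by a careful initialization, such as that of [1]. For most forms that change sign, suitable noise defeats almost every initialization.

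**Theorem 4** *Let $p\ge3$. Suppose that $f$ takes both signs, that $\nabla f(\mathbf w)\ne0$ for all real $\mathbf w\ne0$, and that the real zero set of $f$ is not a hyperplane. Then for each metric in some nonempty open set, every fixed point of $\Phi_{\mathbf Q}$ is unstable and almost every orbit diverges.*

For even $k$ the last hypothesis follows from the sign change, since $f(-\mathbf w)=f(\mathbf w)$. The proof finds a plane to which Property 3 applies, and then excludes stable fixed points away from that plane.

*Step 1: $\det\nabla^2f\not\equiv0$.* We use a classical argument. Suppose the determinant vanishes identically. Near a point where $\nabla^2f$ has maximal rank, the fibers of $\nabla f$ are manifolds of positive dimension. Their tangent space $\ker\nabla^2f$ is the orthogonal complement of the tangent space to the local image of $\nabla f$, and is thus constant along each fiber. So $\nabla f(\mathbf w+t\mathbf v)$ is constant in $t$ for some $\mathbf w$ and some $\mathbf v\neq0$. The coefficient of $t^{k-1}$ gives $\nabla f(\mathbf v)=0$, a contradiction.

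*Step 2: a zero at which $\psi''<0$.* If $f$ had no curved zero, its zero set would be a union of at least two hyperplanes. As $p\geq3$, these would meet at a nonzero point, where $\nabla f=0$. So a curved zero exists. Split its double root into two real roots, and take one of them as $\mathbf u$. Then $h(t)=t(t-\tau)e(t)$, where $\tau\ne0$ is as small as we like and $e$ is close to a fixed polynomial not vanishing at $0$. Writing $h'/h=1/t+a+bt+O(t^2)$, we obtain

$$G(t)=(1-k)t+kat^2+k(b-a^2)t^3+O(t^4),$$

$$\psi''(0)=3k(k-1)^{-5/2}\,\big[a^2+(k-1)b\big].$$

Here $a=-1/\tau+O(1)$ and $b=-1/\tau^2+O(1)$. The bracket equals $-(k-2)/\tau^2+O(1/|\tau|)$, which is negative for small $\tau$. Fix such a choice, with $\mathbf u$ still a curved zero.

*Step 3: simple zeros of $G$.* By (3), $G=-P/(\mathbf z^\top\nabla f)$ on $L$, where $P(\mathbf w)=\mathbf u^\top\nabla f(\mathbf w)$. Suppose $g^2$ divides $P$, with $g$ irreducible. Then $g$ divides $\nabla P=(\nabla^2f)\mathbf u$. Multiplying by the adjugate matrix shows that $g$ divides $\det\nabla^2f$. By Step 1, $g$ belongs to a finite list that does not depend on $\mathbf u$.

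For each $g$ in the list that has a real zero $\mathbf w_g\ne0$, divisibility of $P$ by $g$ forces $\mathbf u\perp\nabla f(\mathbf w_g)$. No neighborhood of a curved point in the zero set is covered by finitely many hyperplanes. After moving $\mathbf u$ slightly within the zero set, we may therefore write $P=P_1P_2$, with $P_1$ squarefree and $P_2$ free of nontrivial real zeros.

By Gauss's lemma, $P_1$ remains squarefree as a polynomial in the coordinate along $\mathbf u$, over the field of rational functions in the other coordinates. So after a small change of $\mathbf z$, the polynomial $s\mapsto P_1(\mathbf z+s\mathbf u)$ has only simple roots. The one remaining direction of $L$ is $\mathbf u$, where $P=kh-th'=(k-1)h'(0)t+\cdots$ also has a simple zero. All real zeros of $P$ on $L$ are thus simple, and the hypotheses of Property 3 hold.

These conditions persist under small changes of $L$, with $\mathbf u$ following the simple zero of $f$. We may therefore take $L$ generic. Repeated factors of $f$ have no nontrivial real zeros, so the real zeros of $f$ on $L$ are then simple. Consequently

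$$\nabla f(\mathbf w)\not\perp L\quad\text{for all }\mathbf w\in L,\ \mathbf w\ne0.\tag{8}$$

*Step 4: a dimension count.* We claim that for a generic pair $(L,\mathbf S)$, with $\mathbf S$ positive definite, no real $\mathbf w\ne0$ satisfies

$$\nabla f(\mathbf w)\perp L,\qquad\mathbf B^\top\nabla^2f(\mathbf w)\mathbf B=0,\qquad\mathbf S\nabla f(\mathbf w)\in L+\mathbb R\mathbf w.\tag{9}$$

The direction $\mathbf w$ has $p-1$ degrees of freedom. For fixed $\mathbf w$, the first condition has codimension $2$ in $L$, and the third has codimension at least $p-3$ in $\mathbf S$. The second removes at least one more dimension from $L$, unless the quadratic form $\nabla^2f(\mathbf w)$ vanishes on the whole hyperplane $\nabla f(\mathbf w)^\perp$. In that event its rank is at most $2<p$, and Step 1 removes one dimension from $\mathbf w$ instead. The semialgebraic set of solutions $(\mathbf w,L,\mathbf S)$ thus has codimension at least $p$. Its projection to the pairs $(L,\mathbf S)$ has positive codimension, as claimed.

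*Step 5: conclusion.* Fix $(L,\mathbf S)$ as in Steps 3 and 4, and let $\mathbf Q_*=\mathbf Q_{c,\rho}$ be given by Property 3. Put $\mathbf Q_\epsilon=\mathbf Q_*+\epsilon\mathbf S$. Suppose that, along a sequence $\epsilon\downarrow0$, there are fixed points which are not unstable:

$$\mathbf Q_\epsilon\nabla f(\mathbf w_\epsilon)=\lambda_\epsilon\mathbf w_\epsilon,\qquad\|\mathbf w_\epsilon\|=1,\qquad\mathbf w_\epsilon\to\mathbf w.\tag{10}$$

If $\nabla f(\mathbf w)\not\perp L$, then $\Phi_{\mathbf Q_*}$ is smooth near $\mathbf w$, and $\mathbf w$ is a fixed point of $\phi$. It is unstable, contradicting the continuity of the spectral radius.

Hence $\nabla f(\mathbf w)\perp L$. It follows that $\lambda_\epsilon\to0$ and, by (8), that $\mathbf w\notin L$. The matrix $\mathbf Q_\epsilon\nabla^2f(\mathbf w_\epsilon)$ has the eigenvalue $(k-1)\lambda_\epsilon$ on $\mathbf w_\epsilon$. Its other eigenvalues are $\lambda_\epsilon$ times those of the Jacobian of $\Phi_{\mathbf Q_\epsilon}$. All of them tend to zero, so $\mathbf Q_*\nabla^2f(\mathbf w)$ is nilpotent. This forces $\mathbf B^\top\nabla^2f(\mathbf w)\mathbf B=0$, since the product of a positive definite and a symmetric matrix is diagonalizable. Finally, (10) gives $\mathbf S\nabla f(\mathbf w_\epsilon)\in L+\mathbb R\mathbf w_\epsilon$, which passes to the limit because $\mathbf w\notin L$. So $\mathbf w$ satisfies (9), a contradiction.

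For small $\epsilon$, therefore, all fixed points are unstable. By compactness of projective space, the same holds for all metrics near $\mathbf Q_\epsilon$. We now use [13, Thm. 2]: if a $C^1$ self-map of a manifold has an invertible differential almost everywhere, the initial points whose orbits converge to unstable fixed points form a null set. Here $\Phi_{\mathbf Q}$ is smooth, its differential is invertible wherever $\det\nabla^2f\ne0$, and any limit of an orbit is a fixed point. In view of Step 1, almost every orbit diverges. ◇

**Remark:** The hyperplane hypothesis cannot be dropped. Take $f=\mathbf w_1\|\mathbf w\|^2$ and any metric. After whitening and scaling, let $\mathbf u$ maximize $f$ on the unit sphere, with $f(\mathbf u)=1$. The Jacobian at $\mathbf u$ is symmetric, and each eigenvalue $\mu$ is at most $1$. For a corresponding unit eigenvector $\mathbf z\perp\mathbf u$ of suitable sign,

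$$f(x\mathbf u+y\mathbf z)=x^3+\tfrac32\mu xy^2+by^3,\qquad b\ge0.$$

This cubic has nonreal roots, so $b^2>-\mu^3/2$. If $\mu\le-1$, its value at $(x,y)=(-1,\sqrt8)/3$ exceeds $(-1+12+16)/27=1$, which is impossible. So the global maximizer is never unstable.

**Example 1.** Let $\mathbf x=\mathbf H\mathbf s$, with $\mathbf H$ invertible and with $p\ge3$ independent sources whose $k$th cumulants $\gamma_i$ are nonzero. Then $f=\sum_i\gamma_i(\mathbf H^\top\mathbf w)_i^k$, and $\nabla f$ vanishes only at the origin. If $k$ is even and the $\gamma_i$ share one sign, no Gaussian noise causes any orbit to diverge. In every other case, an open set of noise covariances makes almost every orbit diverge. The only point left to check is the hyperplane hypothesis for odd $k$. Reduce $f$ to $\sum_i\mathbf w_i^k$, which vanishes at $\mathbf e_1-\mathbf e_2$ and at $\mathbf e_1-\mathbf e_3$ but not at their sum. ◇

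The proofs above use nearly singular metrics, hence strong noise, and give no general bound on the noise level required. Two explicit cases show that it can be moderate, or even arbitrarily small.

**Example 2.** Take three unit-variance sources of equal nonzero skewness, with $\mathbf H=\mathbf I$, and add to all sensors one common Gaussian term of variance $\sigma^2$. Up to scale,

$$f=\mathbf w_1^3+\mathbf w_2^3+\mathbf w_3^3,\qquad\mathbf Q=\mathbf I-\tau\mathbf 1\mathbf 1^\top,\qquad\tau=\sigma^2/(1+3\sigma^2).$$

At a fixed point, each coordinate solves $\mathbf w_i^2-\lambda\mathbf w_i-\tau\|\mathbf w\|^2=0$ with $\lambda\neq0$. Two coordinates therefore coincide, say $\mathbf w_2=\mathbf w_3$, and $(0,1,-1)$ is an eigenvector of the Jacobian with eigenvalue $2\mathbf w_2/\lambda$. For $\mathbf w=\mathbf 1$ this eigenvalue is $2/(1-3\tau)>1$. Otherwise $\mathbf w=(1,-r,-r)$ with $\tau=r/(1+2r^2)$, and the eigenvalue is $-2r/(1-r)$. If $\sigma^2>3/2$, then $\tau>3/11$, so $r>1/3$ and this eigenvalue exceeds one in modulus. As in Step 5, almost every orbit diverges. ◇

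**Example 3.** Take two unit-variance sources, with $\mathbf H=\mathbf I$, and add one Gaussian term of any variance $\sigma^2>0$ with opposite signs to the two sensors. Put $s=\sigma^2/(1+\sigma^2)$, and let the kurtoses be $s^2$ and $-1$. In the coordinate $t=\mathbf w_2/\mathbf w_1$, the iteration (2) is

$$t\mapsto\frac{s-t^3/s^2}{1-t^3/s}.$$

It has the attracting cycle $0\mapsto s\mapsto0$, with multiplier zero. For sufficiently unequal kurtoses of opposite sign, arbitrarily weak noise can thus trap the method in a cycle. ◇
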